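\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage{hyperref}

\title{A Short Proof of the Closed-Form Solution\\ to a Tropical Extremal Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\maketitle

\begin{abstract}
The minimization of $\bm{x}^{-}A\bm{x}\oplus\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}$ over an idempotent semifield is revisited. The closed-form solution published by Krivulin in 2012 is false as printed, and he later corrected the value of the minimum. A short self-contained proof of the corrected theorem is given under the original hypotheses. The proof bounds $A$ by a matrix of rank one and applies the pigeonhole principle once. It needs no eigenvectors, normal forms or theorems on linear inequalities. The statement of 2012 is recovered for all data for which it is true, and the solution is extended to an arbitrary vector $\bm{q}$.
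\end{abstract}

\section{Introduction}

Many minimax problems of scheduling and location can be written as extremal problems in tropical (idempotent) algebra \cite{Baccelli92,Butkovic10}. Under general two-sided constraints, such problems are handled by iterative schemes, as in \cite{Parsons20}. For a narrower class, the optimal value and the entire solution set are known in closed form \cite{Krivulin12Complete,Krivulin15Extremal,Krivulin15Multidimensional,Krivulin17Direct}. These formulas are usually derived from the spectral theory of matrices combined with general solutions of linear inequalities.

One problem of this class, with the objective function $\bm{x}^{-}A\bm{x}\oplus\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}$, was introduced by Krivulin in \cite{Krivulin12Complete}. The main theorem of that paper cannot be proved as printed, because the value it gives for the minimum is a lower bound that need not be attained. Krivulin himself pointed out that the solution was incomplete and found the correct value in \cite{Krivulin15Extremal}. He treated a constrained version in \cite{Krivulin17Direct}.

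In this paper, we prove the corrected theorem directly from the definitions, assuming no more than \cite{Krivulin12Complete} does. The formula is Krivulin's, and our contribution is the simpler proof. Its starting point is that a vector $\bm{x}$ with objective value $\theta$ satisfies $A\leq\theta\bm{x}\bm{x}^{-}$. The matrix $\bm{x}\bm{x}^{-}$ equals its own square, so this bound passes to all powers of $A$. It then gives both the sharp lower bound and the form of every minimizer.

The paper is arranged as follows. Section~\ref{S-D} fixes the notation. Section~\ref{S-P} reviews the known solutions and gives a counterexample to the statement of 2012. Section~\ref{S-M} contains the proof, followed by particular cases and an extension.

\section{Basic Definitions}\label{S-D}

We use the setting and notation of \cite{Krivulin12Complete}, but none of its results.

\subsection{Idempotent Semifield}

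Let $\langle\mathbb{X},\mathbb{0},\mathbb{1},\oplus,\otimes\rangle$ be a commutative semiring whose nonzero elements are invertible and in which $a\oplus b$ is the greater of $a$ and $b$ in a linear order. The sign $\otimes$ is suppressed, and $a^{0}=\mathbb{1}$ for all $a$. The semifield is taken to be radicable, so that the roots $a^{1/m}$ exist. Both operations are monotone, and $a\leq b^{m}$ is equivalent to $a^{1/m}\leq b$ for integers $m\geq1$. The standard example is $\mathbb{R}_{\max,+}=\langle\mathbb{R}\cup\{-\infty\},-\infty,0,\max,+\rangle$.

\subsection{Vectors and Matrices}

Sums and products of vectors and matrices are formed with $\oplus$ and $\otimes$, and inequalities are read entry by entry. The identity matrix is written $I$.

The conjugate $\bm{x}^{-}$ of a column or row vector $\bm{x}$ is obtained by transposing it and inverting its nonzero components. A vector is regular when all its components are nonzero, and $\mathbb{X}_{+}^{n}$ is the set of regular columns of order $n$. For $\bm{x}\in\mathbb{X}_{+}^{n}$, the matrix $\bm{x}\bm{x}^{-}$ has the entries $x_{i}x_{j}^{-1}$, and so
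\begin{equation}
\bm{x}^{-}\bm{x}=\mathbb{1},
\qquad
I\leq\bm{x}\bm{x}^{-}.
\label{E-xx}
\end{equation}

The trace, the spectral radius and the star of $A=(a_{ij})\in\mathbb{X}^{n\times n}$ are
$$
\tr A=\bigoplus_{i=1}^{n}a_{ii},
\qquad
\lambda=\bigoplus_{m=1}^{n}(\tr A^{m})^{1/m},
\qquad
A^{\ast}=I\oplus A\oplus\cdots\oplus A^{n-1}.
$$
The fact that $\lambda$ is an eigenvalue of $A$ plays no part below.

\section{Tropical Extremal Problems}\label{S-P}

We now recall what is known about the problem and its two constituents. The minimum of $\bm{x}^{-}A\bm{x}$ equals $\lambda$, a result that goes back to \cite{Cuninghamegreen62,Engel75}. The minimum of $\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}$ equals $(\bm{q}^{-}\bm{p})^{1/2}$, see \cite{Krivulin12New}. For $A\in\mathbb{X}^{n\times n}$ and $\bm{p},\bm{q}\in\mathbb{X}^{n}$, the combined problem is
\begin{equation}
\min_{\bm{x}\in\mathbb{X}_{+}^{n}}f(\bm{x}),
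\qquad
f(\bm{x})=\bm{x}^{-}A\bm{x}\oplus\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}.
\label{P-f}
\end{equation}

Theorem~2 of \cite{Krivulin12Complete} assumes that $\bm{q}$ is regular and that
$$
\mu_{0}=\lambda\oplus(\bm{q}^{-}\bm{p})^{1/2}\ne\mathbb{0}.
$$
It takes $A$ in block-triangular normal form and splits $\mu_{0}^{-1}A=D\oplus T$ into block-diagonal and strictly block-triangular parts. The claim is that the minimum equals $\mu_{0}$ and that the minimizers are the vectors
\begin{equation}
\bm{x}=C\bm{u},
\qquad
C=(D^{\ast}T)^{\ast}D^{\ast},
\qquad
\mu_{0}^{-1}\bm{p}\leq\bm{u}\leq\mu_{0}(\bm{q}^{-}C)^{-},
\label{E-old}
\end{equation}
with $\bm{u}$ regular.

To see that this can fail, take in $\mathbb{R}_{\max,+}$ the data
\begin{equation}
A=\begin{pmatrix}0&3\\-3&0\end{pmatrix},
\qquad
\bm{p}=\bm{q}=\begin{pmatrix}0\\0\end{pmatrix}.
\label{E-ex}
\end{equation}
Here $A^{2}=A$, so that $\lambda=\mu_{0}=0\ne\mathbb{0}$. In ordinary notation, $f(\bm{x})$ is a maximum of terms that include $x_{1}$, $3-x_{1}+x_{2}$ and $-x_{2}$. These three add up to $3$, and hence $f(\bm{x})\geq1$ for all $\bm{x}$. The bounds in \eqref{E-old} require $0\leq u_{2}\leq-3$ in this case. Their consistency is not checked in \cite{Krivulin12Complete}.

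The correct solution is given in \cite[Theorem~5 and Corollary~6]{Krivulin15Extremal} for $\lambda\ne\mathbb{0}$, with the simplest proof known to us. That proof treats the objective value as a parameter, solves the resulting system for $\bm{x}$, and then solves the consistency condition of the system for the parameter. It invokes three auxiliary results:
\begin{enumerate}
\item the equality $\min\bm{x}^{-}A\bm{x}=\lambda$, proved there with the normal form and the existence of regular eigenvectors of irreducible matrices;
\item the general solution of $A\bm{x}\oplus\bm{b}\leq\bm{x}$, derived in \cite{Krivulin15Multidimensional} from the irreducible case, the normal form and an inequality of Carr\'e \cite{Carre71};
\item the general solution of $A\bm{x}\leq\bm{d}$.
\end{enumerate}
The proof for the constrained problem in \cite[Theorem~7]{Krivulin17Direct}, which allows $\lambda=\mathbb{0}$, follows the same plan and rests on the same three results.

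\section{A Direct Solution to the General Problem}\label{S-M}

We first solve problem \eqref{P-f}, and then return to representation \eqref{E-old} and to irregular vectors $\bm{q}$.

\subsection{The Main Result}

The following is Theorem~2 of \cite{Krivulin12Complete} with the minimum corrected as in \cite{Krivulin15Extremal}. The hypotheses are unchanged: for regular $\bm{q}$, each of the conditions $\mu\ne\mathbb{0}$ and $\mu_{0}\ne\mathbb{0}$ means that $\lambda\ne\mathbb{0}$ or $\bm{p}\ne\mathbb{0}$.

\begin{theorem}\label{T-main}
Let $A$ be any matrix of order $n$ with spectral radius $\lambda$, let $\bm{p}$ be any vector and $\bm{q}$ a regular vector. Assume that
$$
\mu=\lambda\oplus\bigoplus_{m=0}^{n-1}(\bm{q}^{-}A^{m}\bm{p})^{1/(m+2)}\ne\mathbb{0},
$$
and put $B=(\mu^{-1}A)^{\ast}$. Then problem \eqref{P-f} has the minimum $\mu$, and its minimizers are exactly the vectors $\bm{x}=B\bm{u}$, where $\bm{u}$ is regular and
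$$
\mu^{-1}\bm{p}\leq\bm{u}\leq\mu(\bm{q}^{-}B)^{-}.
$$
\end{theorem}

\begin{proof}
Dividing $A$, $\bm{p}$ and $\bm{q}^{-}$ by a nonzero scalar divides both $f$ and $\mu$ by it, and changes neither $B$ nor the bounds on $\bm{u}$. We may therefore take $\mu=\mathbb{1}$. Then $B=A^{\ast}$, and the definition of $\mu$ gives
\begin{equation}
\tr A^{m}\leq\mathbb{1}\quad(1\leq m\leq n),
\qquad
\bm{q}^{-}B\bm{p}\leq\mathbb{1}.
\label{I-data}
\end{equation}
The row $\bm{q}^{-}B\geq\bm{q}^{-}$ is regular, so the bounds on $\bm{u}$, read component by component, say that
\begin{equation}
\bm{p}\leq\bm{u},
\qquad
\bm{q}^{-}B\bm{u}\leq\mathbb{1}.
\label{I-u}
\end{equation}

Take any regular $\bm{x}$ and put $\theta=f(\bm{x})$. Since $\theta$ is the greatest of the terms $x_{i}^{-1}a_{ij}x_{j}$, $x_{i}^{-1}p_{i}$ and $q_{j}^{-}x_{j}$, we have
$$
A\leq\theta\bm{x}\bm{x}^{-},
\qquad
\bm{p}\leq\theta\bm{x},
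\qquad
\bm{q}^{-}\leq\theta\bm{x}^{-}.
$$
By \eqref{E-xx}, it follows for all $m\geq0$ that
\begin{equation}
A^{m}\leq\theta^{m}\bm{x}\bm{x}^{-},
\qquad
\tr A^{m}\leq\theta^{m},
\qquad
\bm{q}^{-}A^{m}\bm{p}\leq\theta^{m+2}.
\label{I-key}
\end{equation}
The last two inequalities give $\theta\geq\mu=\mathbb{1}$. If $\theta=\mathbb{1}$, the first gives $I\leq B\leq\bm{x}\bm{x}^{-}$. In that case $B\bm{x}=\bm{x}$, and $\bm{u}=\bm{x}$ satisfies \eqref{I-u}.

For the converse, consider a term $a_{i_{0}i_{1}}\cdots a_{i_{n-1}i_{n}}$ of an entry of $A^{n}$. Two of its $n+1$ indices coincide, say $i_{k}=i_{k+m}$ with $1\leq m\leq n$. The $m$ factors between them form a term of $\tr A^{m}\leq\mathbb{1}$. The other factors form a term of the entry $(i_{0},i_{n})$ of $A^{n-m}\leq B$, where for $m=n$ the empty product is a diagonal entry of $I$. Thus $A^{n}\leq B$, and so
\begin{equation}
AB=A\oplus\cdots\oplus A^{n}\leq B.
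\label{I-AB}
\end{equation}

Now let a regular $\bm{u}$ satisfy \eqref{I-u}. Such vectors exist, since $(\bm{q}^{-}B)^{-}$ is one by \eqref{I-data}. The vector $\bm{x}=B\bm{u}\geq\bm{u}$ is regular, and \eqref{I-AB} and \eqref{I-u} give $A\bm{x}\leq\bm{x}$, $\bm{p}\leq\bm{x}$ and $\bm{q}^{-}\bm{x}\leq\mathbb{1}$. Hence $f(\bm{x})\leq\bm{x}^{-}\bm{x}\oplus\mathbb{1}=\mathbb{1}$, and $\bm{x}$ attains the lower bound.
\end{proof}

The saving over \cite{Krivulin15Extremal,Krivulin17Direct} comes from \eqref{I-key}. This one line replaces the spectral lower bound, the solution of the consistency condition for a parameter, and the necessity part of the theorem on $A\bm{x}\oplus\bm{b}\leq\bm{x}$. It also makes no distinction between reducible and irreducible matrices.

The individual devices have precedents. Inequality \eqref{I-AB} is Carr\'e's \cite{Carre71}, proved here by the usual removal of a cycle. Its application to $B\bm{u}$ and the choice $\bm{u}=\bm{x}$ are as in \cite[Lemma~2]{Krivulin15Extremal}. The trace bound in \eqref{I-key} is a matrix form of the invariance of cycle products under diagonal similarity (see \cite{Engel75}), and the case $m=0$ of the last bound appears in \cite{Krivulin12Complete,Krivulin17Direct}. The comparison of $A$ with $\bm{x}\bm{x}^{-}$ is familiar from the approximation of pairwise comparison matrices \cite{Krivulin15Using}.

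\subsection{Particular Cases and Extensions}

We begin by recovering the statement of 2012, with its block matrix, whenever it is true. The matrix identity below and its verification are those of \cite[Proposition~1]{Krivulin15Multidimensional}.

\begin{corollary}
In Theorem~\ref{T-main}, we have $B=(D^{\ast}T)^{\ast}D^{\ast}$ for every splitting $\mu^{-1}A=D\oplus T$. Consequently, the conclusion of Theorem~2 of \cite{Krivulin12Complete} holds if and only if
\begin{equation}
\bm{q}^{-}A^{m}\bm{p}\leq\mu_{0}^{m+2},
\qquad
m=1,\ldots,n-1.
\label{I-valid}
\end{equation}
\end{corollary}

\begin{proof}
Normalize to $\mu=\mathbb{1}$. The matrix $(D^{\ast}T)^{\ast}D^{\ast}$ is the sum of the products $D^{k_{0}}TD^{k_{1}}\cdots TD^{k_{l}}$ with $0\leq l,k_{0},\ldots,k_{l}<n$. These include every term in the expansion of $B=(D\oplus T)^{\ast}$. Each of them is also bounded by some power $A^{k}$, and $A^{k}\leq A^{k}B\leq B$ by \eqref{I-AB}. This proves the identity.

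Condition \eqref{I-valid} says that $\mu=\mu_{0}$. When it holds, Theorem~\ref{T-main} gives the minimum $\mu_{0}$ and the solution set \eqref{E-old}. When it fails, the minimum exceeds $\mu_{0}$.
\end{proof}

For instance, \eqref{I-valid} holds if $A=\mathbb{0}$. Then $B=I$, and the minimizers are the regular vectors with $\mu_{0}^{-1}\bm{p}\leq\bm{x}\leq\mu_{0}\bm{q}$, in agreement with \cite{Krivulin12New}.

For the data \eqref{E-ex}, we have $\bm{q}^{-}A\bm{p}=3$, so \eqref{I-valid} fails. Theorem~\ref{T-main} gives
$$
\mu=1,
\qquad
B=\begin{pmatrix}0&2\\-4&0\end{pmatrix},
\qquad
\begin{pmatrix}-1\\-1\end{pmatrix}
\leq\bm{u}\leq
\begin{pmatrix}1\\-1\end{pmatrix},
$$
and all these $\bm{u}$ produce the same minimizer $\bm{x}=(1,-1)^{T}$.

Finally, the same proof covers the irregular vectors $\bm{q}$ of \cite[Theorem~3]{Krivulin12Complete}, where the minimum needs the same correction, and the constant term of \cite[Theorem~5]{Krivulin15Extremal}.

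\begin{theorem}\label{T-ext}
Let $A$, $\bm{p}$, $\bm{q}$ and a scalar $r$ be arbitrary, subject to
$$
\mu=\lambda\oplus\bigoplus_{m=0}^{n-1}(\bm{q}^{-}A^{m}\bm{p})^{1/(m+2)}\oplus r\ne\mathbb{0}.
$$
Put $B=(\mu^{-1}A)^{\ast}$ and $J=\{j\mid(\bm{q}^{-}B)_{j}\ne\mathbb{0}\}$. Then $f(\bm{x})\oplus r$ has the minimum $\mu$ on $\mathbb{X}_{+}^{n}$, and its minimizers are exactly the vectors $\bm{x}=B\bm{u}$, where $\bm{u}$ is regular and
$$
\mu^{-1}\bm{p}\leq\bm{u},
\qquad
u_{j}\leq\mu(\bm{q}^{-}B)_{j}^{-1}\quad(j\in J).
$$
\end{theorem}

\begin{proof}
Divide $r$ along with the other data to get $\mu=\mathbb{1}$ and $r\leq\mathbb{1}$. The bounds on $\bm{u}$ again amount to \eqref{I-u}. Repeat the proof of Theorem~\ref{T-main} with $\theta=f(\bm{x})\oplus r$, noting that $\theta\geq r$. The only other change is in the example of a regular solution of \eqref{I-u}: take $u_{j}=(\bm{q}^{-}B)_{j}^{-1}$ for $j\in J$, and $u_{j}=p_{j}\oplus\mathbb{1}$ for $j\notin J$.
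\end{proof}

With $\bm{p}=\bm{q}=\mathbb{0}$, $r=\mathbb{0}$ and $\lambda\ne\mathbb{0}$, Theorem~\ref{T-ext} gives $\min\bm{x}^{-}A\bm{x}=\lambda$. The extremal property of the spectral radius, on which the earlier proofs rely, is thus obtained here as a consequence.

\section{Conclusion}

The corrected closed-form solution of a tropical extremal problem has been proved from the definitions, for arbitrary matrices over any linearly ordered radicable idempotent semifield. A bound of rank one gives the lower estimate and the form of the minimizers, and the removal of one cycle shows that the estimate is attained. The solution of 2012 has been shown to hold exactly under condition \eqref{I-valid}.

It would be of interest to see how far the same bound shortens the treatment of constrained problems, such as those in \cite{Krivulin15Multidimensional,Krivulin17Direct}.

\end{document}
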